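\documentclass[a4paper,12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\YY}{\mathbb{Y}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fs}{f^\star}
\newcommand{\fh}{\hat f}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{On the possible risk sequences of Bayesian predictive densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prior mass near the true density bounds the cumulative Kullback--Leibler risk of the Bayesian predictive densities. We ask which sequences of individual risks can occur. On a nonatomic sample space, a positive sequence is the exact risk sequence of some prior if and only if the ratio of each term to the sum of its predecessors decays at most exponentially. For sequences bounded below by a power of $n$, the Ces\`aro bound is the only further restriction imposed by prior thickness, and this converse is sharp up to an additive $O(\log n)$. We extend the construction to whole classes of true densities, and we characterize all limits in measure of Bayesian marginal densities by a representation of de~Finetti type.
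\end{abstract}

\section{Introduction}

The predictive density $\fh_n$ is the Bayes estimate of a density under Kullback--Leibler loss. Write $r_n$ for its risk at the true density $\fs$. \citet{barron87,barron99} bounded $r_0+\cdots+r_{n-1}$ using only the prior mass near $\fs$. In the formulation of \citet{mh}, a prior that is $\eps_n$-thick at $\fs$ satisfies $n^{-1}\sum_{i<n}r_i\lesssim\eps_n^2$. Following \citet{walker}, they suggest that only an unusual prior could make $\fh_n$ converge more slowly than its running average, and \citet{mhw} give heuristics to the same effect. Questions about bounding the individual risks were raised by \citet{barron87} and \citet{gk}. For the posterior distribution, \citet{bsw} showed that local prior mass does not ensure consistency, although \citet{bw} argue that such failures need a prior finely tuned to the truth.

This paper studies the inverse problem: \emph{which sequences $(r_n)$ are the risks of some prior, and how thick can that prior be?} To our knowledge, neither question has been treated in the literature. We show that a positive sequence is attained, with equality at every $n$, if and only if
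\[ r_n\ge\theta^n(r_0+\cdots+r_{n-1})\quad\text{for some $\theta>0$ and all $n\ge1$.} \]
We then show that the smallest value Barron's bound can take, among priors with given risks, is the least concave majorant of the cumulative risk, up to $O(\log n)$. This determines the sets of sample sizes at which a thick prior can fail, and the price of shortening the Ces\`aro average. The prior need not be tuned to the truth: one prior can produce a prescribed pattern of failures throughout a nonparametric class. The mechanism is that part of a prior can imitate a given model and then drop out of the posterior at a chosen moment. We prove that a data-dependent version of this mechanism accounts for every limit in measure of Bayesian marginal densities.

Several ingredients are borrowed. Rough densities whose mixture imitates a uniform sample appear in \citet{bsw}. We control when the imitation stops by using the $k$-wise independent polynomials of \citet{joffe} and \citet{shamir}, and the additive secret sharing of \citet{bl}. The idea of disturbing a predictor with a component that loses mass was used for semimeasures by \citet{hm}. A result of similar spirit, prescribing the rises and falls of least-squares risk as the dimension varies, is due to \citet{chen}.

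Section~\ref{S:prelim} sets up notation and the basic construction. Section~\ref{S:risk} characterizes the risk sequences. Sections~\ref{S:class}--\ref{S:miss} treat classes of true densities, general prediction rules, and mis-specified models. Section~\ref{S:disc} comments on the scope of the results.

\section{Predictive densities and prior mass}
\label{S:prelim}

\subsection{Notation and definitions}

Densities are taken with respect to a nonatomic probability measure $\mu$ on a Polish space $\YY$. A $\sigma$-finite dominating measure can always be replaced by an equivalent probability measure. By the isomorphism theorem \citep[Theorem~17.41]{kechris}, we may take $\YY=\{0,1\}^{\mathbb N}$ with $\mu$ the law of independent fair digits.

A prior $\Pi$ on densities has marginal and predictive densities
\[ p_n(y_{1:n})=\int\prod_{i=1}^nf(y_i)\,\Pi(df),\qquad \fh_n(y)=\frac{p_{n+1}(Y_{1:n},y)}{p_n(Y_{1:n})},\qquad p_0=1. \]
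The first formula also defines the marginals of any finite measure on densities. The observations are iid from $\fs$, and $\prob$ and $\E$ refer to their law. We write
\[ K(\fs,f)=\int\fs\log\frac{\fs}f\,d\mu,\quad V(\fs,f)=\int\fs\log^2\frac{\fs}f\,d\mu,\quad H^2(\fs,f)=\int(\sqrt{\fs}-\sqrt f)^2\,d\mu, \]
and recall that $H^2\le K$. The \emph{risk sequence} of $\Pi$ is $r_n=\E K(\fs,\fh_n)$, $n\ge0$. For any sequence $(r_n)$, put $D_n=\sum_{i<n}r_i$ and $D_\infty=\lim D_n$. For a risk sequence, the chain rule gives $D_n=K({\fs}^{\otimes n},p_n)$. Constants hidden in $\lesssim$ do not depend on $n$.

\subsection{Prior thickness and resolvability}

Throughout, $\eps_n$ decreases to zero, $n\eps_n^2$ is nondecreasing, and $n\eps_n^2\gtrsim\log(n+1)$. Considering $m\le n$ and $m\ge n$ separately gives
\begin{equation}
\label{eq:line}
n\eps_n^2\le(m+n)\eps_m^2\quad\text{for all }m,n\ge1.
\end{equation}

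\begin{defn}
$\Pi$ is \emph{$\eps_n$-thick} at $\fs$ if, for some $C$ and all $n\ge1$,
\[ \Pi\{f:K(\fs,f)\le C\eps_n^2,\ V(\fs,f)\le C\eps_n^2\}\ge e^{-Cn\eps_n^2}. \]
\end{defn}

This is the condition of \citet{mh}, for a constant multiple of $\eps_n$. By \citet[Lemma~8.1]{ggv}, it implies that, for some $c$,
\begin{equation}
\label{eq:denom}
\prob\Bigl\{p_n(Y_{1:n})\ge e^{-cn\eps_n^2}\prod_{i\le n}\fs(Y_i)\Bigr\}\to1.
\end{equation}
A finer measure of local prior mass is the unnormalized index of resolvability,
\[ R_\Pi(t)=\inf_{\delta>0}\bigl[t\delta-\log\Pi\{f:K(\fs,f)\le\delta\}\bigr],\qquad t\ge0. \]
Restricting the prior to $\{K\le\delta\}$ and applying Jensen's inequality gives Barron's bound
\begin{equation}
\label{eq:barron}
D_n\le R_\Pi(n).
\end{equation}
Thickness implies $R_\Pi(n)\lesssim n\eps_n^2$. We shall verify thickness with the following fact.

\begin{lem}
\label{lem:contam}
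If $f$ and $f'$ are densities with $f'\ge e^{-\kappa}f$, then
\[ K(\fs,f')\le K(\fs,f)+\kappa,\qquad V(\fs,f')\le2V(\fs,f)+2\kappa^2+4K(\fs,f'). \]
\end{lem}

\begin{proof}
The first bound is immediate. Where $f'\le\fs$, we have $0\le\log(\fs/f')\le\log(\fs/f)+\kappa$. Elsewhere, $\fs\log^2(f'/\fs)\le4(\sqrt{f'}-\sqrt{\fs})^2$. Integrate and use $H^2\le K$.
\end{proof}

\subsection{Priors that expire}

Fix $k\ge0$ and $q=2^b$, and identify $\{0,1\}^b$ with the field of $q$ elements. Let $x(y)$ and $z(y)$ be the first and second blocks of $b$ digits of $y$. Choose $\pi$ uniformly among the $q^k$ polynomials of degree less than $k$ over this field, with $\pi=0$ if $k=0$. Let $\Gamma_{k,q}$ be the law of the random density
\[ y\mapsto q\,\ind\{z(y)=\pi(x(y))\}. \]
On most samples, this prior behaves like the uniform density for $k$ observations and has likelihood zero afterwards.

\begin{lem}
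\label{lem:expire}
For $n\ge1$, the marginal $G_{k,n}$ of $\Gamma_{k,q}$ is at most $q^n$. It equals $\ind\{n\le k\}$ outside a set $N_{k,n}$ with
\[ \mu^n(N_{k,n})\le(k+1)^2q^{-n/(k+1)}. \]
For $n\le k$, we can take $N_{k,n}$ to be the set where two of the $x(y_i)$ coincide.
\end{lem}

\begin{proof}
The values of $\pi$ at $n\le k$ distinct points are independent and uniform, so $G_{k,n}=1$ when the $x(y_i)$ are distinct. A coincidence has probability at most $k^2/q$. For $n>k$, the marginal vanishes unless all the points $(x(y_i),z(y_i))$ lie on the graph of one of the polynomials. This has probability at most $q^{k-n}$, and $n-k\ge n/(k+1)$.
\end{proof}

\section{Risk sequences of predictive densities}
\label{S:risk}

\subsection{Main results}

In this section $\fs$ is a fixed, almost everywhere positive density. Replacing $\mu$ by $\fs\mu$, we assume in the proofs that $\fs=1$.

\begin{thm}
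\label{thm:all}
A sequence $(r_n)_{n\ge0}$ in $(0,\infty)$ is the risk sequence of some prior if and only if
\begin{equation}
\label{eq:cond}
r_n\ge\theta^nD_n\quad\text{for some $\theta>0$ and all $n\ge1$.}
\end{equation}
The prior can be taken to be discrete and to satisfy $K(\fs,\fh_n)/r_n\to1$ almost surely.
\end{thm}

To bring in prior mass, let $\bar D$ be the least concave function on $[0,\infty)$ with $\bar D(n)\ge D_n$ for all $n\ge0$. It is finite and nondecreasing when $D_n=O(n)$.

\begin{thm}
\label{thm:thick}
Suppose that $D_n=O(n)$ and that $r_n\ge(n+2)^{-c}$ for some $c>0$ and all $n$.
\begin{itemize}
\item[(a)] Every prior with risk sequence $(r_n)$ has $R_\Pi(n)\ge\bar D(n)$, and some prior with this risk sequence has $R_\Pi(n)\le\bar D(n)+O(\log n)$.
\item[(b)] Some $\eps_n$-thick prior has risk sequence $(r_n)$ if and only if $D_n\lesssim n\eps_n^2$.
\end{itemize}
\end{thm}

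The lower bound on $r_n$ costs little, since adding $(n+2)^{-c}$ with $c>1$ changes $D_n$ by a bounded amount. So every nonnegative sequence allowed by the Ces\`aro bound is attained by a thick prior, up to an error of any prescribed polynomial order.

\begin{cor}
\label{cor:window}
\begin{itemize}
\item[(a)] Let $S$ be an infinite set of positive integers. Some $\eps_n$-thick prior has $\liminf_{n\in S}H(\fs,\fh_n)>0$ almost surely if and only if $\#(S\cap[0,n))\lesssim n\eps_n^2$.
\item[(b)] For integers $1\le m_n\le n/2$, put $\bar f_n=m_n^{-1}\sum_{i=n-m_n}^{n-1}\fh_i$ and $\rho_n=\min\{1,n\eps_n^2/m_n\}$. Every $\eps_n$-thick prior has $\E H^2(\fs,\bar f_n)\lesssim\rho_n$, and some $\eps_n$-thick prior has $\E H^2(\fs,\bar f_n)\gtrsim\rho_n$ along a subsequence.
\end{itemize}
\end{cor}

Thus thickness guarantees consistency of a moving average exactly when $m_n/(n\eps_n^2)\to\infty$. It guarantees the rate $\eps_n$ exactly when $m_n\gtrsim n$.

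\subsection{A preliminary result}

If the priors $\Gamma_{k,q_k}$ are mixed with weights $e^{-D_k}-e^{-D_{k+1}}$, and any remaining mass is put on $\fs$, then $p_n=e^{-D_n}$ on most samples. The next lemma adjusts the weights to make the risks exact. It also leaves room for a small extra component $T$, which will supply thickness. For $n\ge1$, put
\[ \gamma_n=\frac{\min(r_{n-1},r_n)}{2n^2}. \]

\begin{lem}
\label{lem:fixed}
Let $(r_n)$ be positive and satisfy \eqref{eq:cond}. Let $T$ be a measure on densities whose total mass $T_0$ and marginals $T_n$ satisfy
\begin{equation}
\label{eq:T}
T_0\le1-e^{-r_0/2},\qquad \E\,T_n^{1/2}\le\tfrac12\gamma_ne^{-(D_n+\gamma_n)/2}\quad(n\ge1).
\end{equation}
Then a discrete measure can be added to $T$ to give a prior with risk sequence $(r_n)$ and
\begin{equation}
\label{eq:path}
\E\int|\log\fh_n+r_n|\,d\mu\le2r_n/n^2\quad(n\ge1).
\end{equation}
\end{lem}

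\begin{proof}
We may assume $\theta\le1$. Condition \eqref{eq:cond} gives $D_n\le\theta^{-n}r_n$ and $D_n\le(1+\theta^{1-n})r_{n-1}$. Since also $D_n\ge r_0>0$, there is $\theta_1>0$ such that
\[ \gamma_n\ge\theta_1^n(1+D_n)\quad\text{for all }n\ge1. \]
By Lemma~\ref{lem:expire}, we can therefore choose powers of two $q_0<q_1<\cdots$ so large that the sets $N_{k,n}$ belonging to $\Gamma_{k,q_k}$ satisfy
\begin{equation}
\label{eq:q}
(1+2r_k+n\log q_k+2D_n)\,\mu^n(N_{k,n})\le2^{-k-2}\gamma_n\quad\text{for all }k\ge0,\ n\ge1.
\end{equation}
Indeed, the left side divided by $\gamma_n$ is at most
\[ (2+2r_k+n\log q_k)(k+1)^2\bigl(q_k^{-1/(k+1)}/\theta_1\bigr)^n, \]
and for fixed $k$ the supremum of this over $n\ge1$ vanishes as $q_k\to\infty$.

For $u$ in the box $\mathcal U=\prod_{n\ge1}[-\gamma_n,\gamma_n]$, put $v_0=1-T_0$ and $v_n=e^{-D_n+u_n}$. Then $v_1\le e^{-r_0/2}\le v_0$, and
\[ 0\le\log(v_k/v_{k+1})\le2r_k\quad(k\ge1). \]
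Also $v_n\to e^{-D_\infty}$: if $D_\infty<\infty$ then $u_n\to0$, and in any case $|u_n|\le D_n/2$. Hence
\[ \Pi^u=T+e^{-D_\infty}\delta_{\fs}+\sum_{k\ge0}(v_k-v_{k+1})\Gamma_{k,q_k} \]
is a prior. We compare its marginal $p_n^u$ with $v_n$.

For $k\ge n$ the sets $N_{k,n}$ decrease to a null set. Let $k^*=k^*(y_{1:n})$ be the first $k\ge n$ for which $y_{1:n}\notin N_{k,n}$. Almost everywhere,
\begin{equation}
\label{eq:finite}
p_n^u=T_n+\sum_{k<k^*}(v_k-v_{k+1})G_{k,n}+v_{k^*}.
\end{equation}
In particular,
\[ \log(v_n/p_n^u)\le\log(v_n/v_{k^*})\le\sum_{k\ge n}2r_k\ind_{N_{k,n}}. \]
In the other direction, $p_n^u\le v_n+T_n+\sum_kq_k^n\ind_{N_{k,n}}$. The function $\log(1+t)$ is subadditive and at most $\sqrt t$, and $0\le-\log v_n\le D_n+\gamma_n\le2D_n$. Combining the two directions,
\[ |\log(p_n^u/v_n)|\le Z_n:=(T_ne^{D_n+\gamma_n})^{1/2}+\sum_{k\ge0}(1+2r_k+n\log q_k+2D_n)\ind_{N_{k,n}}. \]
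The variable $Z_n$ does not depend on $u$, and $\E Z_n\le\gamma_n$ by \eqref{eq:T} and \eqref{eq:q}.

It follows that $\Psi_n(u)=-\E\log(p_n^u/v_n)$ defines a map $\Psi:\mathcal U\to\mathcal U$. For almost every sample, \eqref{eq:finite} is a positive continuous function of finitely many coordinates of $u$. By dominated convergence, $\Psi$ is continuous in the product topology. Since $\mathcal U$ is compact and convex, the Schauder--Tychonoff theorem gives a fixed point $u$. The equation $\Psi_n(u)=u_n$ says that $-\E\log p_n^u=D_n$. So $\Pi^u$ has risk sequence $(r_n)$.

Finally, $\E|\log p_n^u+D_n|\le2\gamma_n$. The left side of \eqref{eq:path} is therefore at most $2\gamma_n+2\gamma_{n+1}\le2r_n/n^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}

For sufficiency, apply Lemma~\ref{lem:fixed} with $T=0$. By \eqref{eq:path}, $\sum_n\E|K(\fs,\fh_n)/r_n-1|<\infty$, which gives the almost sure statement.

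For necessity, let $\Pi$ have finite positive risks. We show that a small $r_n$ forces $\log p_{n+1}$ to be nearly constant, whereas its fluctuations can be no more than exponentially small relative to its mean.

Since $|\log t|\le-\log t+2(t-1)_+$, Pinsker's and Jensen's inequalities give
\[ \Delta_n:=\E|\log p_{n+1}(Y_{1:n+1})-\log p_n(Y_{1:n})|\le r_n+\sqrt{2r_n}. \]
The function $p_{n+1}$ is symmetric. So replacing any one observation by an independent copy changes $\log p_{n+1}$ by at most $2\Delta_n$ in absolute mean: compare both values with $\log p_n$ evaluated at the other $n$ observations. Replace all $n+1$ observations in turn, and then average over the copies. As $\E\log p_{n+1}=-D_{n+1}$, we obtain
\begin{equation}
\label{eq:resample}
D_{n+1}\,\prob(p_{n+1}\ge1)\le\E|\log p_{n+1}+D_{n+1}|\le2(n+1)(r_n+\sqrt{2r_n}).
\end{equation}

Because $r_0>0$, some set $A$ has $\int_Ap_1\,d\mu>\mu(A)=:b$. By monotone convergence, there is $M$ with
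\[ a:=\int\!\!\int_A\min(f,M)\,d\mu\,\Pi(df)>b. \]
Let $\tilde p_n=\int\prod_{i\le n}\min\{f(Y_i),M\}\,\Pi(df)$, so that $\tilde p_n\le\min(p_n,M^n)$. By Jensen's inequality,
\[ a^n\le\E\bigl[\tilde p_n\ind\{Y_{1:n}\in A^n\}\bigr]\le b^n+M^n\prob(p_n\ge1). \]
Thus $\prob(p_n\ge1)\ge\{(a-b)/M\}^n$. Substituting in \eqref{eq:resample} gives $r_n+\sqrt{2r_n}\ge\lambda^nD_n$ for some $\lambda>0$ and all $n\ge1$. So for each $n$, either $r_n\ge\lambda^nD_n/2$, or $r_n\ge\lambda^{2n}D_n^2/8\ge\lambda^{2n}r_0D_n/8$. This proves \eqref{eq:cond}. \qed

\subsection{Proofs of Theorem~\ref{thm:thick} and Corollary~\ref{cor:window}}

\begin{proof}[Proof of Theorem~\ref{thm:thick}]
The function $R_\Pi$ is an infimum of affine functions, hence concave. So \eqref{eq:barron} gives the lower bound in (a). It also gives necessity in (b).

For the constructions, note that the hypotheses imply \eqref{eq:cond}, that $\gamma_n$ is bounded, and that $\gamma_n\ge(n+2)^{-c-2}/2$. Put
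\[ R(t)=\bar D(t)+(2c+4)\log(t+2). \]
For each integer $m\ge1$, this concave nondecreasing function has a supporting line $a_m+b_mt\ge R(t)$, with equality at $t=m$ and $a_m,b_m\ge0$. Let $\kappa_m=b_m+1/m$ and
\[ g_m=e^{-\kappa_m}+(1-e^{-\kappa_m})\ind_{S_m}/\mu(S_m). \]
Choose the set $S_m$ of positive measure so small that
\[ \int g_m^{1/2}\,d\mu\le e^{-\kappa_m/2}+\mu(S_m)^{1/2}\le e^{-b_m/2}. \]
Take $T=\tau\sum_{m\ge1}m^{-4}e^{-a_m}\delta_{g_m}$. Then $T_0\le2\tau$, and
\[ \E\,T_n^{1/2}\le\sqrt\tau\sum_mm^{-2}e^{-(a_m+nb_m)/2}\le2\sqrt\tau\,(n+2)^{-c-2}e^{-D_n/2}. \]
So \eqref{eq:T} holds for small $\tau$, and Lemma~\ref{lem:fixed} gives a prior $\Pi\ge T$ with risk sequence $(r_n)$. Since $K(\fs,g_n)\le\kappa_n$, the atom at $g_n$ shows that
\[ R_\Pi(n)\le n\kappa_n+a_n+4\log n-\log\tau=\bar D(n)+O(\log n). \]
This proves (a). If $D_n\le An\eps_n^2$ for all $n$, then \eqref{eq:line} gives $\bar D(n)\le2An\eps_n^2$. Hence $\kappa_n\lesssim\eps_n^2$ and $-\log\Pi\{g_n\}\lesssim n\eps_n^2$. Lemma~\ref{lem:contam}, with $f=\fs$ and $f'=g_n$, shows that $\Pi$ is $\eps_n$-thick.
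\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:window}]
Necessity in (a) follows from Fatou's lemma, $H^2\le K$ and \eqref{eq:barron}. The upper bound in (b) follows from \eqref{eq:barron} and convexity of $H^2$.

For the converses we use the prior just constructed. Let $I$ be a finite set of positive integers on which $r_i\ge\rho$, and put
\[ B_I=\{y:\fh_i(y)>e^{-r_i/2}\text{ for some }i\in I\}. \]
By \eqref{eq:path} and Markov's inequality, $\E\mu(B_I)\le4\sum_{i\in I}i^{-2}$. Any average $g$ of the $\fh_i$, $i\in I$, gives $B_I$ mass at least $1-e^{-\rho/2}$. Therefore
\begin{equation}
\label{eq:hell}
H(\fs,g)\ge(1-e^{-\rho/2})^{1/2}-\mu(B_I)^{1/2}.
\end{equation}

For (a), take $r_n=\ind_S(n)+(n+2)^{-2}$ and $I=\{n\}$. Then $\mu(B_{\{n\}})\to0$ almost surely, and \eqref{eq:hell} applies with $\rho=1$ for $n\in S$.

For (b), choose $(n_j)$ so that both $n_j$ and $n_j\eps_{n_j}^2$ at least double at each step. Let $I_j=[n_j-m_{n_j},n_j)$ and
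\[ r_i=(i+2)^{-2}+\sum_j\rho_{n_j}\ind_{I_j}(i). \]
If $I_j$ is the last window that starts before $n$, then $n\ge n_j/2$, and so $D_n\le1+2n_j\eps_{n_j}^2\le1+4n\eps_n^2$. Thus Theorem~\ref{thm:thick}(b) applies. Since $\E\mu(B_{I_j})\lesssim1/n_j=o(\rho_{n_j})$, the claim follows from \eqref{eq:hell}.
\end{proof}

\section{Extension to classes of true densities}
\label{S:class}

The priors of Section~\ref{S:risk} depend on $\fs$. We now start from an arbitrary prior and modify it without reference to the truth.

A \emph{cell} of level $j$ is a set of points sharing their first $j$ digits. Let $f^{(j)}$ be the average of $f$ over cells, and $p_n^{(j)}$ the average of $p_n$ over products of cells. Then $p_n^{(j)}\to p_n$ in $L_1$ as $j\to\infty$. If $f\sim\Pi$, the law of $f^{(j)}$ has marginals $p_n^{(j)}$.

\begin{thm}
\label{thm:class}
Let $\Pi$ be any prior, let $B<\infty$, and let $r_n\ge0$ satisfy $D_n\lesssim n\eps_n^2$. There is a prior $\Pi'$, with predictive densities $\fh'_n$, having the following property. Whenever $\int\fs\log\fs\,d\mu\le B$ and $\Pi$ is $\eps_n$-thick at $\fs$, the prior $\Pi'$ is also $\eps_n$-thick at $\fs$, and
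\[ \frac{\fh_n'(Y_{n+1})}{e^{-r_n}\fh_n(Y_{n+1})}\to1\quad\text{in probability.} \]
\end{thm}

\begin{proof}
Choose $j_k$ so that $\|p_n^{(j_k)}-p_n\|_1\le e^{-k}$ for all $n\le k$. Draw $f\sim\Pi$ and $g\sim\Gamma_{k,q_k}$ independently, and let $\Lambda_k$ be the law of the product $f^{(j_k)}g$, where $g$ is evaluated on the digits after the first $j_k$. The product is a density because its factors use disjoint digits. By Lemma~\ref{lem:expire}, for large enough $q_k$ there are sets $N_n$ with $\mu^n(N_n)\le e^{-(B+2)n}$, outside which every $\Lambda_k$ has marginal $p_n^{(j_k)}\ind\{n\le k\}$. Write $\ell_n=\prod_{i\le n}\fs(Y_i)$. By the law of large numbers,
\begin{equation}
\label{eq:avoid}
\prob(Y_{1:n}\in N_n)\le\prob(\ell_n>e^{(B+1)n})+e^{-n}\to0.
\end{equation}

Next choose $A$ with $D_n\le(A-1)n\eps_n^2$, and put $\kappa_m=A\eps_m^2$. For small sets $S_m$ specified below, let $\Theta_m$ be the law of
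\[ e^{-\kappa_m}f+(1-e^{-\kappa_m})\ind_{S_m}/\mu(S_m),\qquad f\sim\Pi. \]
Expanding the product, its marginal is $e^{-n\kappa_m}p_n+Q_{m,n}$, where $Q_{m,n}\ge0$ collects the terms containing at least one indicator. Let $\eta_m$ be the supremum of $(\int_{S_m}\fs\,d\mu)^{1/2}$ over densities with $\int\fs\log\fs\,d\mu\le B$. These densities are uniformly integrable, so $\eta_m\to0$ as $\mu(S_m)\to0$. Taking square roots term by term and using Cauchy--Schwarz gives
\[ \E(Q_{m,n}/\ell_n)^{1/2}\le(e^{-\kappa_m/2}+\eta_m)^n-e^{-n\kappa_m/2}\le n\eta_m(e^{-\kappa_m/2}+\eta_m)^{n-1}. \]
Since $\eps_n\to0$, we can choose $S_m$ so small that this is at most $2^{-m}e^{-n\eps_n}$ for all $n$.

Let $\Pi'$ be the normalization of
\begin{equation}
\label{eq:mix}
e^{-D_\infty}\Pi+\sum_{k\ge0}(e^{-D_k}-e^{-D_{k+1}})\Lambda_k+\sum_{m\ge1}m^{-2}e^{-m\kappa_m}\Theta_m.
\end{equation}
Thickness follows from Lemma~\ref{lem:contam}, applied to the term $m=n$.

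Outside $N_n$, the first two parts of \eqref{eq:mix} have marginal $e^{-D_n}p_n$ plus an error of $L_1$ norm at most $e^{-n}$. By Markov's inequality, that error is $O_P(e^{-n})\ell_n$. By \eqref{eq:line}, the marginal of the third part is at most
\[ 2e^{-An\eps_n^2}p_n+\sum_mQ_{m,n}=o(e^{-D_n})p_n+O_P(e^{-2n\eps_n})\ell_n. \]
By \eqref{eq:denom}, the two $O_P$ terms are $o_P(e^{-D_n}p_n)$. Together with \eqref{eq:avoid}, this shows that \eqref{eq:mix} has marginal $e^{-D_n}p_n\{1+o_P(1)\}$. Take the ratio of consecutive marginals.
\end{proof}

The ratio $\fh_n(Y_{n+1})/\fs(Y_{n+1})$ has mean at most one, as does its analogue for $\fh_n'$. So along any subsequence with $r_n\to\infty$, the theorem and uniform integrability give $\E\{\fh'_n(Y_{n+1})/\fs(Y_{n+1})\}^{1/2}\to0$. Equivalently, $\E H^2(\fs,\fh_n')\to2$.

For example, suppose $\Pi$ is $\eps_n$-thick throughout a H\"older ball, and $S$ is an infinite set with $\#(S\cap[0,n))=o(n\eps_n^2)$. Let $r_n$ increase slowly to infinity on $S$ and vanish elsewhere. Then $\Pi'$ is still thick throughout the ball, but along $S$ its predictive density is asymptotically singular to the truth, whichever member of the ball that is.

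\section{Extension to general prediction rules}
\label{S:rules}

So far, each component of the prior has expired at a fixed sample size. We now let the expiry depend on the data, and show that this describes every possible limit. The convergence we use is convergence in measure of the marginals. It implies that $\fh_n(Y_{n+1})$ converges in probability under every absolutely continuous law of the data for which the limiting denominator is positive. Let $\mathcal P$ be the set of all probability measures on $\YY$.

\begin{thm}
\label{thm:limit}
For measurable functions $p_n:\YY^n\to[0,\infty)$, $n\ge1$, the following are equivalent.
\begin{itemize}
\item[(i)] There is a sequence of priors on densities whose $n$th marginals converge to $p_n$ in $\mu^n$-measure, for every $n$.
\item[(ii)] There are a probability measure $\Lambda$ on $\mathcal P$ and measurable functions $s_n(P,y_{1:n})\in[0,1]$, symmetric in $y_{1:n}$ and satisfying $s_{n+1}(P,y_{1:n+1})\le s_n(P,y_{1:n})$, such that
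\[ p_n(y)\,\mu^n(dy)=\int s_n(P,y)\,P^n(dy)\,\Lambda(dP)\quad\text{for every }n. \]
\end{itemize}
\end{thm}

\begin{proof}
Assume (i), with priors $\Pi^j$ and marginals $p_n^j$. By Fatou's lemma, $p_n$ is integrable. Let $E_n^j$ be the set of $y\in\YY^n$ such that $p_k^j(y')\le p_k(y')+1$ for every $1\le k\le n$ and every ordered subsample $y'$ of size $k$. These sets are symmetric, $E_{n+1}^j\subseteq E_n^j\times\YY$, and $\mu^n(E_n^j)\to1$. By dominated convergence, $p_n^j\ind_{E_n^j}\to p_n$ in $L_1$.

View $\Pi^j=:A_0^j$ as a measure on $\mathcal P$, and define
\[ A_n^j(dP,dy)=\ind_{E_n^j}(y)\,P^n(dy)\,\Pi^j(dP). \]
Since $\YY=\{0,1\}^{\mathbb N}$, the spaces $\mathcal P\times\YY^n$ are compact when $\mathcal P$ has the weak topology. Along a subsequence, therefore, $A_n^j\to A_n$ weakly for all $n\ge0$. The $y$-marginal of $A_n$ is $p_n\mu^n$. Put $\Lambda=A_0$.

For a measure $A$ on $\mathcal P\times\YY^n$, write $A^+(dP,dy,dy')=A(dP,dy)P(dy')$. The map $A\mapsto A^+$ is weakly continuous, because $\int\phi(P,y,y')P(dy')$ is continuous in $(P,y)$ whenever $\phi$ is continuous. The inequality $A_{n+1}^j\le(A_n^j)^+$ thus passes to the limit. By induction, $A_n$ has a density $s_n\le1$ with respect to $P^n(dy)\Lambda(dP)$, and these densities are symmetric and nonincreasing in $n$ almost everywhere. Replacing $s_n$ by the minimum of the $s_k$ over all nonempty ordered subsamples makes both properties hold everywhere. This proves (ii).

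Now assume (ii) and fix a level $j$. For a nonempty set $J=\{c_1,\ldots,c_n\}$ of cells, let $\sigma(P,J)$ be the $P^n$-average of $s_n(P,\cdot)$ over $c_1\times\cdots\times c_n$, or zero if that product is $P^n$-null. Then $\sigma(P,J)$ does not increase when $J$ is enlarged. Draw $P\sim\Lambda$ and an independent uniform $U$ on $(0,1)$. Call $J$ \emph{forbidden} if $\sigma(P,J)\le U$. Every superset of a forbidden set is forbidden.

For each nonempty set $I$ of cells, reserve a separate block $z_I(y)\in\mathbb Z_2^j$ of digits after the first $j$. Independently for each forbidden $I$, draw $(\xi_{I,c})_{c\in I}$ uniformly from the families in $\mathbb Z_2^j$ that sum to zero. Any proper subfamily is independent and uniform. With $c(y)$ the cell of $y$, put
\[ g(y)=\prod_{I\text{ forbidden},\ I\ni c(y)}2^j\,\ind\{z_I(y)=\xi_{I,c(y)}\}. \]
This function averages to one on each cell, so $2^jP(c(y))g(y)$ is a density. Let $\Pi^j$ be its law.

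Suppose $y_1,\ldots,y_n$ lie in distinct cells, forming the set $J$, and that $\sum_iz_J(y_i)\ne0$. This excludes a fixed set of $\mu^n$-measure at most $(n^2+1)2^{-j}$. If $J$ is forbidden, then $\prod_ig(y_i)=0$. If it is not, then $J$ contains no forbidden set, so all the variables $\xi_{I,c}$ appearing in $\prod_ig(y_i)$ are independent and uniform. The product then has conditional mean one given $(P,U)$. The marginal of $\Pi^j$ at $y_{1:n}$ is therefore
\[ \int\sigma(P,J)\prod_{c\in J}2^jP(c)\,\Lambda(dP)=p_n^{(j)}(y_{1:n}). \]
Since $p_n^{(j)}\to p_n$ in $L_1$, statement (i) follows.
\end{proof}

One may read $s_n(P,y)$ as the probability that the hypothesis $P$ is still retained after the sample $y$ has been seen. The rule for withdrawing hypotheses is arbitrary, provided it ignores the order of the data and never reverses a withdrawal. If every $p_n$ integrates to one, then $s_n=1$ almost everywhere and (ii) is de~Finetti's representation. The expiring components of Sections~\ref{S:risk} and~\ref{S:class} correspond to $s_n=e^{-D_n}$.

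\section{Extension to mis-specified iid models}
\label{S:miss}

Suppose that $f^\circ$ minimizes $K(\fs,\cdot)$ over the model, with a finite minimum, and that $\Pi$ charges $\{f:K(\fs,f)\le K(\fs,f^\circ)+\delta\}$ for every $\delta>0$. Then \eqref{eq:barron} gives $\limsup D_n/n\le K(\fs,f^\circ)$. If $H(\fh_n,g)\to0$ in probability, lower semicontinuity of $K$ and Fatou's lemma show that
\[ K(\fs,g)\le K(\fs,f^\circ). \]
\citet{gvo} showed that predictive densities can outperform $f^\circ$ in a nonconvex model. In fact, every density satisfying the strict inequality is a possible limit.

\begin{prop}
If $K(\fs,g)<K(\fs,f^\circ)<\infty$, there is a countable model with unique minimizer $f^\circ$, and a prior on it with $\Pi\{f^\circ\}=1/2$, such that $H(\fh_n,g)\to0$ in probability.
\end{prop}

\begin{proof}
Put $B=K(\fs,g)$. Construct $\Gamma_{k,q_k}$ with $g\mu$ in place of $\mu$, and give it weight $1/\{2(k+1)(k+2)\}$. Choose $q_k>e^B$ so large that $N_n=\bigcup_kN_{k,n}$ has $(g\mu)^n$-measure at most $e^{-(B+2)n}$. Each density charged by $\Gamma_{k,q_k}$ lives on a set of $g\mu$-measure $1/q_k$. Such a set cannot carry $\fs$, since that would force $B\ge\log q_k$. So all these densities have infinite divergence from $\fs$.

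Outside $N_n$ we have
\[ 2p_n=(f^\circ)^{\otimes n}+g^{\otimes n}/(n+1). \]
Let $Y'\sim g$ be independent of the data. As in \eqref{eq:avoid}, with probability tending to one, $Y_{1:n}\notin N_n$ and $(Y_{1:n},Y')\notin N_{n+1}$. By the law of large numbers, $\prod_{i\le n}(f^\circ/g)(Y_i)$ is exponentially small. Hence $\fh_n(Y')/g(Y')\to1$ in probability. This gives $\E\int(g-\fh_n)_+\,d\mu\to0$, which implies the claim.
\end{proof}

So the Ces\`aro bound of \citet[Proposition~3]{mh} identifies $f^\circ$ as the limit only under a further assumption on the model, such as convexity.

\section{Discussion}
\label{S:disc}

We have shown that, for unrestricted priors on a nonatomic space, the Ces\`aro bound contains essentially everything that local prior mass implies about the predictive risks. Any better bound on an individual risk, or on a shorter average, has to use some other property of the prior. Since iid models are special cases of independent and Markov models, the same limitation applies to the Ces\`aro bounds of \citet{mh} in those settings.

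Two questions lie outside our results.
\begin{itemize}
\item Our priors charge densities that vanish on most of the sample space and are large on the rest. We have not characterized the risk sequences available when likelihood ratios are uniformly bounded above and below, or when the sample space is discrete.
\item Theorem~\ref{thm:limit} concerns marginals that converge in measure. Marginals that oscillate on finer and finer scales may converge only in distribution, and it would be interesting to describe those limits as well.
\end{itemize}

\end{document}
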